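\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\poly}{\operatorname{poly}}
\allowdisplaybreaks

\title{Sharp Error Thresholds for Weakly Convex Minimax Excess Risk Optimization on High-Dimensional Balls}
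\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax excess risk optimization (MERO) seeks one model whose risk on each of $m$ distributions is close to the minimal risk of that distribution. Gu and Xu solved it by zeroth-order stochastic mirror descent for convex risks and left the non-convex case open. We study $\rho$-weakly convex risks with bounded Lipschitz losses on the unit ball of $\R^d$. Polynomially many loss evaluations give expected error $(2-1/m)\rho/2+\epsilon$ and, for smooth risks, expected first-order equilibrium gap $(1-1/m)\rho/2+\epsilon$. For fixed $m$, and with Lipschitz and smoothness constants allowed to be large multiples of $\rho$, neither constant can be lowered with $e^{o(d)}$ queries, even to exact derivatives. Thus approximate equilibria, which are easy to find in group distributionally robust optimization, are exponentially hard to find in MERO with two groups. Under the same conditions, with $\theta^{-d/2}$ evaluations, $0<\theta<1$ and $d\to\infty$, the optimal gap is $(1-1/m)\theta\rho/2$, and for $m\le3$ the optimal error is $(2-1/m)\theta\rho/2$. For larger $m$ the constant $2-1/m$ changes with the budget: as $\theta\to0$ it tends to $2-1/\binom{m}{\lfloor m/2\rfloor}$, for a reason that comes from Sperner's theorem.
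\end{abstract}

\section{Introduction}
A model is often used on several populations with different data distributions $\mathcal P_1,\dots,\mathcal P_m$. Let $R_i(\bw)=\E_{\bz\sim\mathcal P_i}[\ell(\bw;\bz)]$ be its risk on the $i$-th one. Group distributionally robust optimization (GDRO) minimizes $\max_iR_i(\bw)$ over a set $\W$ \citep{sagawa}, and can therefore be governed by one population on which every model does badly. Minimax excess risk optimization (MERO) \citep{agarwal,zhang} avoids this by subtracting $R_i^*=\min_{\bw\in\W}R_i(\bw)$ from each risk:
\begin{equation}\label{mero}
\min_{\bw\in\W}\max_{\bq\in\Delta_m}\ \phi(\bw,\bq):=\sum_{i=1}^mq_i\,[R_i(\bw)-R_i^*],
\end{equation}
where $\Delta_m$ is the probability simplex.

\citet{gu} proposed a zeroth-order stochastic mirror descent (ZO-SMD) algorithm for \eqref{mero} with convex risks. They closed by observing that existing non-convex minimax algorithms would apply to MERO if good estimates of the $R_i^*$ were available, and by asking how to obtain such estimates without convexity.

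Since $R_i^*$ is a global minimum, one expects it to be hard to estimate. That does not settle the complexity of \eqref{mero}. An algorithm need not estimate the $R_i^*$, it can hedge against what it does not know about them, and it may be asked only for a first-order equilibrium. In this paper we determine how much these options are worth.

We take $\W$ to be the Euclidean unit ball of $\R^d$ and the losses to be bounded and Lipschitz. We assume that the risks are $\rho$-weakly convex, that is, $R_i+\frac\rho2\|\cdot\|^2$ is convex. Throughout the paper,
\[
M=\binom{m}{\lfloor m/2\rfloor}.
\]
Table~\ref{tab} lists the results, which have three parts.

First, MERO has an error threshold of $(2-1/m)\rho/2$ for polynomial algorithms. The threshold is attained by ZO-SMD with a quadratic penalty on each player. The penalty on $\bq$ does not tend to zero with the target accuracy: its weight is the length of the interval known to contain $R_i^*$.

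Second, asking only for a first-order equilibrium of smooth risks does not remove the obstruction. It leaves a threshold of $(1-1/m)\rho/2$, whereas the threshold of GDRO is zero.

Third, an exponential budget $N$ multiplies the equilibrium threshold by $N^{-2/d}$. It does the same to the error threshold if $m\le3$. If $m\ge4$, the constant of the error grows from $2-1/m$ to $2-1/M$ as $N^{-2/d}\to0$. The same limiting constant appears for Lipschitz risks with no convexity assumption at all. For $m\ge4$ and intermediate budgets we obtain bounds, but not the exact constant.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\hline
Criterion & Polynomial budget & Budget $\theta^{-d/2}$, $0<\theta<1$\\
\hline
Error in estimating $R_i^*$ & $1/2$ & $\theta/2$\\
First-order gap of GDRO & $0$ & $0$\\
First-order gap of MERO & $1-1/m$ & $(1-1/m)\theta$\\
Error of MERO, $m\le3$ & $2-1/m$ & $(2-1/m)\theta$\\
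Error of MERO, $m\ge4$ & $2-1/m$ & $(2-1/M-\mathcal O(\theta))\theta$\\
\hline
\end{tabular}
\caption{Optimal worst-case expected values, in units of $\rho/2$, for fixed $m$ and $d\to\infty$. The Lipschitz and smoothness constants are arbitrary but independent of $d$. In the middle column, every larger value is attainable with polynomially many evaluations, and every smaller non-negative value needs $e^{\Omega(d)}$ queries. The GDRO row is known and is included for comparison.}
\label{tab}
\end{table}

\subsection{Related Works}
\citet{agarwal} studied the statistical properties of minimizing the worst excess risk, with an algorithm that calls an empirical risk minimizer. For convex risks, \citet{zhang} obtained an $\widetilde{\mathcal O}(1/\sqrt t)$ rate from stochastic gradients, and \citet{gu} replaced the gradients by function values. The lower bound used for comparison by \citet{zhang} is the $\Omega(m/\epsilon^2)$ bound for GDRO of \citet{soma}. In classification with bounded label noise, \citet{hanashiro} proved that competing with the optimal error of each distribution carries an extra sample cost. Our lower bounds are of a different kind, since they hold without noise. We know of no earlier query lower bound specific to non-convex MERO.

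When the objective can be evaluated, approximate stationary points of non-convex--concave problems can be found with polynomially many gradients \citep{nouiehed,rafique} or function values \citep{shen,xu}. Recent lower bounds for this class, and for weakly convex minimization, are accordingly polynomial \citep{wu,li}. \citet{bernasconi} proved an exponential lower bound for stationary points of non-convex--non-concave problems. In \eqref{mero} the objective is linear in $\bq$, and the hardness of finding equilibria comes entirely from the $m$ unknown constants.

The ingredients that concern a single function are classical. Convexifying by a quadratic on each cell of a subdivision is the idea of the $\alpha$BB method \citep{abb}. Hiding a well at an unknown location is the standard lower bound argument of global optimization \citep{ny,vavasis}. Our contribution is the interaction of $m\ge2$ unknown minimal risks, on both the algorithmic and the lower bound side. We use three further ideas from earlier work. A quadratic penalty on the dual variable is a familiar smoothing device \citep{nesterov,nouiehed}. Solving a matrix game to randomize against uncertain costs appears in minimax regret combinatorial optimization \citep{mastin}. Finally, inequality \eqref{bmrr} below is the probabilistic Sperner theorem of \citet{baumert}; we include a short proof based on the random chains of \citet{lubell}.

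\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and set $\W=\{\bw\in\R^d:\|\bw\|\le1\}$. Other radii follow by scaling, which multiplies $\rho$ by the squared radius. Let $F_i=R_i-R_i^*$ and $\Phi=\max_iF_i$. Dropping the index denotes a vector, as in $F=(F_1,\dots,F_m)$. The \emph{error} and the \emph{duality gap} are
\[
\err(\bw)=\Phi(\bw)-\min_{\W}\Phi,\qquad
\epsilon_\phi(\bw,\bq)=\Phi(\bw)-\min_{\bu\in\W}\phi(\bu,\bq)\ \ge\ \err(\bw).
\]
The latter is the criterion of \citet{gu}. For differentiable risks, the \emph{first-order gap} is
\begin{equation}\label{gap}
\gamma(\bw,\bq)=\max_{\bu\in\W}\Big\langle\sum_{i}q_i\nabla R_i(\bw),\bw-\bu\Big\rangle+\big[\Phi(\bw)-\langle\bq,F(\bw)\rangle\big].
\end{equation}
Its two terms are non-negative and measure the linearized gains available to the two players in \eqref{mero}. It vanishes exactly at first-order Nash equilibria. These exist, since every minimizer of $\Phi$ forms one with its multipliers. The first-order gap of GDRO is defined with $R$ in place of $F$.

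A \emph{zeroth-order algorithm} draws samples from distributions of its choice and observes $\ell(\cdot;\bz)$ at one or two points of $\R^d$ for each sample $\bz$. It knows the constants in the assumptions, and we count only its loss evaluations. Our lower bounds allow stronger \emph{local queries}. A local query at $\bw\in\R^d$ returns the germs of all $m$ risks at $\bw$, and hence their exact values and all derivatives that exist. Algorithms may be adaptive and randomized. Our hard instances are noiseless, so a local query simulates a loss evaluation.

\subsection{Zeroth-Order Gradient Estimator}
For $\mu>0$ and $\bu$ uniform on the unit sphere, we use the symmetric estimator analyzed by \citet{shamir}:
\[
\hat\nabla f(\bw)=\frac{d}{2\mu}\,[f(\bw+\mu\bu)-f(\bw-\mu\bu)]\,\bu .
\]
Let $f_\mu(\bw)=\E f(\bw+\mu\bv)$, where $\bv$ is uniform in the unit ball.

\begin{lemma}\label{lem:est}
If $f$ is $G$-Lipschitz on $\R^d$, then $|f_\mu-f|\le G\mu$, $\E\hat\nabla f(\bw)=\nabla f_\mu(\bw)$, and $\E\|\hat\nabla f(\bw)\|^2\le2dG^2$.
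\end{lemma}
\begin{proof}
The first claim is immediate. The second follows by symmetry from the identity $\nabla f_\mu(\bw)=\frac d\mu\E[f(\bw+\mu\bu)\bu]$ of \citet{flaxman}. The third is clear for $d=1$. For $d\ge2$, the function $\bu\mapsto f(\bw+\mu\bu)-f(\bw-\mu\bu)$ is odd and $2\mu G$-Lipschitz. The Poincar\'e inequality on the sphere bounds its second moment by $4\mu^2G^2/(d-1)$, and $d^2/(d-1)\le2d$.
\end{proof}

\section{Zeroth-Order Algorithms for Non-convex MERO}\label{sec:upper}
Each algorithm in this section first computes numbers $c_i$ such that, with high probability,
\begin{equation}\label{interval}
b_i:=c_i-R_i^*\in[0,a]\qquad\text{for all }i\in[m],
\end{equation}
where $a$ is known. Then $F_i=R_i-c_i+b_i$, and it remains to choose a model without knowing $\bb\in[0,a]^m$. We give two ways to do so.

\subsection{Penalized ZO-SMD}
The first way rests on the following consequence of \eqref{interval}: for all $\bq\in\Delta_m$ and $i\in[m]$,
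\begin{equation}\label{hedge}
b_i-\langle\bq,\bb\rangle=\sum_{j\ne i}q_j(b_i-b_j)\le a(1-q_i).
\end{equation}
An error in the benchmark of a heavily weighted group is thus less harmful than an error in that of a lightly weighted group. The penalty $-\frac a2\|\bq\|^2$ has partial derivatives $-aq_i$, and so compensates for this difference exactly.

Algorithm~\ref{alg} adds this penalty to ZO-SMD, together with a convexifying term for $\bw$. We state it for a subset $J$ of the groups and an arbitrary center $\bo$, so that it can also be used to compute the $c_i$.

\begin{algorithm}[ht]
\caption{Penalized ZO-SMD}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} non-empty $J\subseteq[m]$, center $\bo\in\W$, offsets $(\kappa_i)_{i\in J}$, weight $\lambda\ge0$, and $T,\eta,\mu$.
\State Set $\bw_1=\mathbf 0$ and let $\bq_1$ be uniform on $J$.
\For{$t=1$ to $T$}
\State Draw a direction $\bu_t$, and independent samples $\bz_{t,i},\bz'_{t,i}\sim\mathcal P_i$ for $i\in J$.
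\State $\hat\bg^w_t=\sum_{i\in J}q_{t,i}\hat\nabla\ell(\bw_t;\bz_{t,i})+\rho(\bw_t-\bo)$.
\State $\hat g^q_{t,i}=\ell(\bw_t;\bz'_{t,i})-\kappa_i+\frac\rho2\|\bw_t-\bo\|^2-\lambda q_{t,i}$ for $i\in J$.
\State $\bw_{t+1}=\operatorname{proj}_\W(\bw_t-\eta\hat\bg^w_t)$ and $q_{t+1,i}\propto q_{t,i}\exp(\eta\hat g^q_{t,i})$.
\EndFor
\State \textbf{Output:} $\bar\bw=\frac1T\sum_{t=1}^T\bw_t$ and $\bar\bq=\frac1T\sum_{t=1}^T\bq_t$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Technical Preparation}
We use the following assumptions.

\begin{assumption}\label{as:lip}
For every $\bz$, the loss $\ell(\cdot;\bz)$ is $G$-Lipschitz on $\R^d$ and takes values in $[0,C]$ on $\W$.
\end{assumption}
\begin{assumption}\label{as:weak}
For some $\rho>0$, every $R_i+\frac\rho2\|\cdot\|^2$ is convex on $\R^d$.
\end{assumption}
\begin{assumption}\label{as:smooth}
Every $R_i$ has an $L$-Lipschitz gradient on $\R^d$.
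\end{assumption}

The next lemma is the standard analysis of \citet{nemirovski}.

\begin{lemma}\label{lem:smd}
Let $B$ be the Bregman distance of a distance-generating function that is $1$-strongly convex on a compact convex set $\mathcal X$, for a norm with dual $\|\cdot\|_*$. Suppose $\max_{\mathcal X}B(\cdot,\bx_1)\le D^2$ and
\[
\bx_{t+1}=\operatorname*{argmin}_{\bx\in\mathcal X}\{\eta\langle\hat\bg_t,\bx\rangle+B(\bx,\bx_t)\},\qquad \eta=\frac{D}{V\sqrt T}.
\]
If, given the past, $\hat\bg_t$ has mean $\bg_t$ and $\|\hat\bg_t\|_*^2$ has mean at most $V^2$, then
\[
\E\max_{\bx\in\mathcal X}\frac1T\sum_{t=1}^T\langle\bg_t,\bx_t-\bx\rangle\le\frac{5VD}{\sqrt T}.
\]
\end{lemma}
\begin{proof}
The mirror descent inequality gives $\sum_t\langle\hat\bg_t,\bx_t-\bx\rangle\le D^2/\eta+\frac\eta2\sum_t\|\hat\bg_t\|_*^2$ for all $\bx$. Apply it also to a sequence $\by_t$ started at $\bx_1$ and driven by $\bg_t-\hat\bg_t$, whose second moment is at most $4V^2$. Each term $\langle\bg_t-\hat\bg_t,\bx_t-\by_t\rangle$ has mean zero. Adding the three sums bounds $T$ times the left side by $2D^2/\eta+\frac52\eta TV^2\le5VD\sqrt T$.
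\end{proof}

From now on, let $V=2G\sqrt d+2C+6\rho$. We run Algorithm~\ref{alg} with $\eta=\sqrt{\ln(2m)/T}/V$ and $\mu=1/\sqrt T$, and we put $\delta_T=12V\sqrt{\ln(2m)/T}$.

\begin{lemma}\label{lem:core}
Suppose Assumptions~\ref{as:lip} and~\ref{as:weak} hold, $|\kappa_i|\le C+2\rho$ and $0\le\lambda\le2\rho$. Let $H_i(\bw)=R_i(\bw)-\kappa_i+\frac\rho2\|\bw-\bo\|^2$. Then
\[
\E\Big[\max_{i\in J}\{H_i(\bar\bw)-\lambda\bar q_i\}-\min_{\bu\in\W}\langle\bar\bq,H(\bu)\rangle\Big]\le-\frac{\lambda}{|J|}+\delta_T .
\]
\end{lemma}
\begin{proof}
We have $\|\hat\bg_t^q\|_\infty\le2C+6\rho\le V$. By Lemma~\ref{lem:est}, the conditional second moment of $\hat\bg^w_t$ is at most $(\sqrt{2d}\,G+2\rho)^2\le V^2$. Hence Lemma~\ref{lem:smd} applies to both players with $D^2=\ln(2m)$. For $\bq$, it gives
\begin{equation}\label{regq}
\E\max_{i\in J}\frac1T\sum_t\Big[H_i(\bw_t)-\lambda q_{t,i}-\langle\bq_t,H(\bw_t)\rangle+\lambda\|\bq_t\|^2\Big]\le\frac{5VD}{\sqrt T}.
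\end{equation}
The conditional mean of $\hat\bg_t^w$ is the gradient at $\bw_t$ of $\sum_iq_{t,i}[(R_i)_\mu-\kappa_i]+\frac\rho2\|\cdot-\bo\|^2$. This function is convex by Assumption~\ref{as:weak}, and it is within $G\mu$ of $\langle\bq_t,H\rangle$. Therefore
\begin{equation}\label{regw}
\E\max_{\bu\in\W}\frac1T\sum_t\langle\bq_t,H(\bw_t)-H(\bu)\rangle\le\frac{5VD+2G}{\sqrt T}.
\end{equation}
Add \eqref{regq} and \eqref{regw}. The convexity of $H_i$ and the inequalities $\|\bq_t\|^2\ge1/|J|$ and $G\le VD$ complete the proof.
\end{proof}

For $r\in(0,1]$, let $K_r$ be the least number of closed balls of radius $r$ that cover $\W$. Their centers can be taken in $\W$, by projection. We have $K_1=1$ and $K_r\le(3/r)^d$. By \citet{rogers}, there is an absolute constant $c_0$ such that
\begin{equation}\label{rogers}
K_r\le c_0\,d^{5/2}r^{-d}\qquad\text{for }d\ge9 .
\end{equation}

\begin{lemma}\label{lem:search}
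Suppose Assumptions~\ref{as:lip} and~\ref{as:weak} hold. Let $\Psi=\max_{i\in J}(R_i-\kappa_i)$ with $|\kappa_i|\le C+2\rho$, and let $\delta\in(0,\rho]$ and $\zeta\in(0,1)$. With $\mathcal O\big(|J|K_rV^2\delta^{-2}\ln^2(2mK_r/\zeta)\big)$ evaluations one can find $\bw\in\W$ and a number $\hat\Psi$ such that, with probability at least $1-\zeta$,
\begin{equation}\label{search}
\Psi(\bw)\le\hat\Psi\le\min_\W\Psi+a,\qquad\text{where }a=\frac{\rho r^2}{2}+\delta .
\end{equation}
If $\kappa=0$, then $\hat\Psi\in[0,C+\rho]$ always.
\end{lemma}
\begin{proof}
Take the least $T$ with $\delta_T\le\delta/4$. For each center of a minimal cover, run Algorithm~\ref{alg} with $\lambda=0$ independently $\lceil\log_2(2/\zeta)\rceil$ times. Some center is within $r$ of a minimizer of $\Psi$. For that center,
\[
\Psi\le\max_iH_i\qquad\text{and}\qquad\min_\W\max_iH_i\le\min_\W\Psi+\rho r^2/2 .
\]
By Lemma~\ref{lem:core} and Markov's inequality, each run at that center minimizes $\max_iH_i$ to within $\delta/2$ with probability at least $1/2$. Thus, with probability at least $1-\zeta/2$, some output has $\Psi\le\min_\W\Psi+\rho r^2/2+\delta/2$.

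Now estimate the $|J|$ risks at every output by fresh sample means. By Hoeffding's inequality, the stated budget makes all estimates accurate to $\delta/4$ with probability at least $1-\zeta/2$. Return the output with the smallest estimated $\Psi$, and let $\hat\Psi$ be that estimate plus $\delta/4$. This gives \eqref{search}. The last claim holds because the sample means lie in $[0,C]$.
\end{proof}

\subsubsection{Complexity Analysis}
Fix $\epsilon\in(0,\rho]$, and put $\delta=\epsilon/4$ and $a=\rho r^2/2+\delta\le\rho$. The \emph{first stage} applies Lemma~\ref{lem:search} with $J=\{i\}$ and $\kappa=0$ for each $i$, and sets $c_i=\hat\Psi$. When these calls succeed, \eqref{interval} holds.

All the criteria below are bounded by $4G+C+\rho$. We always choose the confidence parameters so that failed estimates contribute at most $\delta$ in total to the expectation, which costs only logarithmic factors. We write $\poly$ for a quantity bounded by a fixed polynomial in $m$, $d$, $\ln(2/r)$, and the ratios to $\epsilon$ of those constants among $G,C,\rho,L$ that the statement assumes.

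\begin{theorem}\label{thm:poly}
If Assumptions~\ref{as:lip} and~\ref{as:weak} hold and $\epsilon\in(0,\rho]$, there is a zeroth-order algorithm with $\widetilde{\mathcal O}\big(m(dG^2+C^2+\rho^2)/\epsilon^2\big)$ evaluations such that
\[
\E\err(\bar\bw)\le\E\epsilon_\phi(\bar\bw,\bar\bq)\le\Big(2-\frac1m\Big)\frac\rho2+\epsilon .
\]
\end{theorem}
\begin{proof}
Run the first stage with $r=1$. Then run Algorithm~\ref{alg} with $J=[m]$, $\bo=\mathbf0$, $\kappa=\bc$, $\lambda=a$ and the least $T$ with $\delta_T\le\delta$. The evaluation count follows from Lemma~\ref{lem:search}.

Condition on a first stage satisfying \eqref{interval}. On $\W$ we have $H_i+b_i-\rho/2\le F_i\le H_i+b_i$. By \eqref{hedge}, for all $i\in[m]$ and $\bu\in\W$,
\[
F_i(\bar\bw)-\langle\bar\bq,F(\bu)\rangle\le H_i(\bar\bw)-\langle\bar\bq,H(\bu)\rangle+\frac\rho2+a(1-\bar q_i).
\]
Maximize over $i$ and $\bu$ and apply Lemma~\ref{lem:core}. The conditional mean of $\epsilon_\phi$ is at most
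\[
\frac\rho2+a\Big(1-\frac1m\Big)+\delta\le\Big(2-\frac1m\Big)\frac\rho2+2\delta .
\]
Failures add at most $\delta$, which completes the proof.
\end{proof}

With $\lambda=0$, this argument gives only the constant $2$. The same penalty controls the first-order gap. For that purpose we do not need to average iterates, so the bound improves with the budget.

\begin{theorem}\label{thm:gap}
Suppose Assumptions~\ref{as:lip} and~\ref{as:weak} hold, $r\in(0,1]$ and $\epsilon\in(0,\rho]$. With $K_r\poly$ evaluations, a zeroth-order algorithm can output
\begin{enumerate}
\item[(a)] estimates with $\E\max_i|\hat R_i^*-R_i^*|\le\rho r^2/4+\epsilon$;
\item[(b)] if Assumption~\ref{as:smooth} also holds, a pair with $\E\gamma(\bw,\bq)\le(1-1/m)\rho r^2/2+\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Run the first stage. For (a), output $\hat R^*_i=c_i-a/2$. For (b), consider
\[
\Theta(\bw)=\max_{\bq\in\Delta_m}\Big\{\langle\bq,R(\bw)-\bc\rangle-\frac a2\|\bq\|^2\Big\}.
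\]
The maximizer is $\bq(\bw)=\operatorname{proj}_{\Delta_m}((R(\bw)-\bc)/a)$, and $\nabla\Theta(\bw)=\sum_iq_i(\bw)\nabla R_i(\bw)$. Projections are non-expansive, so $\|\bq(\bw)-\bq(\bw')\|_1\le mG\|\bw-\bw'\|/a$. Hence $\Theta$ is $G$-Lipschitz, and $\nabla\Theta$ is $\Lambda$-Lipschitz with $\Lambda=L+mG^2/a+\delta$.

We apply an inexact conditional gradient method, starting from $\mathbf0$. Let $\delta_0=\delta/(4+4mG/a)$. At the current point $\bw$, compute $\hat R_i$ and $\hat\bg_i$ within $\delta_0$ of $R_i(\bw)$ and $\nabla R_i(\bw)$. By Hoeffding's inequality this takes $\poly$ evaluations. Indeed, a coordinate difference quotient of the loss with step $h$ lies in $[-G,G]$, and its mean is within $Lh/2$ of the partial derivative of the risk. Put
\[
\hat\bq=\operatorname{proj}_{\Delta_m}\big((\hat R-\bc)/a\big),\qquad\hat\bg=\sum_i\hat q_i\hat\bg_i,\qquad\bu\in\operatorname*{argmin}_{\W}\langle\hat\bg,\cdot\rangle .
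\]
Then $\|\hat\bg-\nabla\Theta(\bw)\|\le\delta_0+mG\delta_0/a=\delta/4$. If $\langle\hat\bg,\bw-\bu\rangle\le\delta$, stop and output $(\bw,\hat\bq)$. Otherwise $\langle\nabla\Theta(\bw),\bw-\bu\rangle\ge\delta/2$, and we move to $\bw+\alpha(\bu-\bw)$ with $\alpha=\delta/(8\Lambda)\le1$. This decreases $\Theta$ by at least
\[
\frac{\alpha\delta}2-2\Lambda\alpha^2=\frac{\delta^2}{32\Lambda}.
\]
Since $\Theta$ varies by at most $2G$ on $\W$, there are at most $64G\Lambda/\delta^2$ moves when all estimates are accurate. We terminate the method if it exceeds this number.

At the stopping point, the first term of \eqref{gap} is at most $\delta+2\delta_0$. The optimality condition for $\hat\bq$ is
\[
\hat R_i-c_i-a\hat q_i\le\langle\hat\bq,\hat R-\bc\rangle-a\|\hat\bq\|^2\qquad\text{for all }i .
\]
Together with \eqref{hedge}, it yields
\[
F_i(\bw)-\langle\hat\bq,F(\bw)\rangle\le a\hat q_i-a\|\hat\bq\|^2+2\delta_0+a(1-\hat q_i)\le a\Big(1-\frac1m\Big)+2\delta_0 .
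\]
Thus $\gamma\le(1-1/m)\rho r^2/2+3\delta$. Failures add at most $\delta$, which completes the proof.
\end{proof}

For GDRO no first stage is needed. The same method with $\bc=\mathbf0$ and $a=\delta$ makes its expected first-order gap at most $\epsilon$ with polynomially many evaluations.

\subsection{Randomized Selection for Exponential Budgets}
Theorem~\ref{thm:poly} hedges by averaging models, which relies on one convex relaxation over the whole ball. At accuracies much smaller than $\rho$, an average of good models can be bad. Our second method instead computes one model for each possible $\bb$ on a grid, and draws one of these models at random.

\subsubsection{Technical Preparation}
The cost of this randomization is governed by the following inequality.

\begin{lemma}\label{lem:sperner}
If $X$ and $X'$ are independent and identically distributed in $[0,a]^m$, then
\[
\E\max_{i\in[m]}(X_i-X_i')\le a\Big(1-\frac1M\Big).
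\]
\end{lemma}
\begin{proof}
For $m=1$ both sides vanish, so let $m\ge2$. We first prove the inequality of \citet{baumert}: independent random sets $S,S'\subseteq[m]$ with a common law $\pi$ satisfy
\begin{equation}\label{bmrr}
\mathbb P(S\subseteq S')\ge1/M .
\end{equation}
Let $\mathcal C$ be a uniformly random maximal chain of subsets of $[m]$, and let $Y=\sum_{A\in\mathcal C}\pi_A\binom m{|A|}$. A set $A$ lies on $\mathcal C$ with probability $\binom m{|A|}^{-1}$, so $\E Y=1$. Two sets $A\subsetneq B$ both lie on it with probability $\binom m{|B|}^{-1}\binom{|B|}{|A|}^{-1}$. Therefore
\[
1\le\E Y^2=\sum_A\binom m{|A|}\pi_A^2+\sum_{A\subsetneq B}\frac{2\binom m{|A|}}{\binom{|B|}{|A|}}\,\pi_A\pi_B .
\]
Every coefficient is at most $M$. In the second sum, this is because $\binom{|B|}{|A|}\ge2$ when $A\neq\emptyset$, and because the coefficient is $2\le M$ when $A=\emptyset$. This proves \eqref{bmrr}.

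Now let $S_t=\{i:X_i>t\}$ and $S'_t=\{i:X'_i>t\}$. Whenever $X_i'\le t<X_i$, we have $S_t\not\subseteq S_t'$. Hence
\[
\max_i(X_i-X_i')\le\int_0^a\mathbf 1\{S_t\not\subseteq S'_t\}\,dt .
\]
Taking expectations and applying \eqref{bmrr} for each $t$ completes the proof.
\end{proof}

\subsubsection{Complexity Analysis}
\begin{theorem}\label{thm:sperner}
Suppose Assumption~\ref{as:lip} holds and $r\in(0,1]$.
\begin{enumerate}
\item[(a)] If Assumption~\ref{as:weak} holds and $\epsilon\in(0,\rho]$, a zeroth-order algorithm with $(5\rho/\epsilon)^mK_r\poly$ evaluations achieves $\E\err(\bw)\le(2-1/M)\rho r^2/2+\epsilon$.
\item[(b)] Without further assumptions, for $\epsilon\in(0,G]$, a zeroth-order algorithm with $(7G/\epsilon)^mK_r\poly$ evaluations achieves $\E\err(\bw)\le(2-1/M)Gr+\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Run the first stage. Let $n=\lceil a/\delta\rceil$ and $\Xi=\{0,a/n,\dots,a\}^m$, so that $|\Xi|\le(5\rho/\epsilon)^m$. For each $\xi\in\Xi$, apply Lemma~\ref{lem:search} to
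\[
\Psi_\xi=\max_i\,(R_i-c_i+\xi_i),
\]
obtaining $\bw_\xi$ and $\hat\Psi_\xi$. Consider the matrix game on $\Xi\times\Xi$ with the known payoff
\[
Q(\xi,\xi')=\max_i(\xi_i-\xi_i')+\hat\Psi_{\xi'}-\hat\Psi_\xi .
\]
Against any mixed strategy for $\xi$, the minimizing player can draw $\xi'$ independently from the same law. The last two terms then cancel in expectation, and Lemma~\ref{lem:sperner} bounds the first. By the minimax theorem, there is a law $\pi'$ on $\Xi$, computable by linear programming, such that
\begin{equation}\label{game}
\E_{\xi'\sim\pi'}Q(\xi,\xi')\le a(1-1/M)\qquad\text{for every }\xi\in\Xi .
\end{equation}
The algorithm draws $\xi'\sim\pi'$ and outputs $\bw_{\xi'}$.

Suppose all calls to Lemma~\ref{lem:search} succeed. Choose $\xi\in\Xi$ with $0\le b_i-\xi_i\le\delta$ for all $i$, so that $\Psi_\xi\le\Phi\le\Psi_\xi+\delta$. By \eqref{search},
\begin{align*}
\err(\bw_{\xi'})&\le\Psi_\xi(\bw_{\xi'})-\min_\W\Psi_\xi+\delta\\
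&\le\max_i(\xi_i-\xi'_i)+\hat\Psi_{\xi'}-(\hat\Psi_\xi-a)+\delta=Q(\xi,\xi')+a+\delta .
\end{align*}
By \eqref{game}, the mean over $\xi'$ is at most $(2-1/M)a+\delta\le(2-1/M)\rho r^2/2+3\delta$. Failures add at most $\delta$.

(b) Estimate the risks to within $\delta/2$ at all centers of the cover. Return the center with the least estimated $\Psi$, and let $\hat\Psi$ be that estimate plus $\delta/2$. Since $\Psi$ is $G$-Lipschitz, this gives \eqref{search} with $a=Gr+\delta$, for arbitrary offsets. Use this procedure in place of Lemma~\ref{lem:search} throughout (a), again with $\delta=\epsilon/4$. Now $|\Xi|\le(7G/\epsilon)^m$, and the same calculation completes the proof.
\end{proof}

\section{Lower Bounds for Non-convex MERO}\label{sec:lower}
We now show that the constants of Section~\ref{sec:upper} cannot be improved in the regimes of Table~\ref{tab}. The construction uses a single hidden well twice. The well lowers the minimal risks of an unknown set $S$ of groups, and it contains a model that is nearly optimal for every group. Outside the well, the groups are in conflict and nothing reveals $S$.

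Fix a budget $N$ and a number $\beta\in(0,1/5)$. For integers $0\le p<d$, let
\[
\theta_p=\Big(\frac{\beta}{N+1}\Big)^{2/(d-p)} .
\]

\subsection{Lower Bounds for Smooth MERO}
\subsubsection{Technical Preparation}
Let $\mathcal S$ be the family of all $k$-element subsets of $[m]$, where $k\ge1$, and suppose $p=|\mathcal S|<d$. Write $\bw=(\bx,\by)\in\R^{\mathcal S}\times\R^{d-p}$. Let $\bx_S=s\,\mathbf e_S$, where $\mathbf e_S$ is a coordinate vector and $s\in(0,1)$. Let $r^2=(1-s^2)\theta_p$. We need a number $a>0$ and functions $\psi,h_1,\dots,h_m,\sigma$ such that
\begin{equation}\label{ingredients}
\begin{gathered}
0\le\psi\le a=\psi(\mathbf0),\qquad\psi(\by)=0\ \text{ for }\|\by\|\ge r,\qquad h_j(\bx_S)=a\,\mathbf 1\{j\notin S\},\\
\max\{t,t'\}\le\sigma(t,t')\le\max\{t,t'\}+\beta a .
\end{gathered}
\end{equation}
Draw $S$ uniformly from $\mathcal S$. Independently, draw $\bv$ uniformly from the centered ball of radius $\sqrt{1-s^2}$ in $\R^{d-p}$. The risks of the random instance and of the \emph{null instance} are
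\begin{align}
R_j(\bx,\by)&=\sigma\big(h_j(\bx)-\psi(\by-\bv),\ -\mathbf 1\{j\in S\}\,\psi(\by-\bv)\big),\label{hard}\\
R_j^0(\bx,\by)&=\sigma\big(h_j(\bx),0\big).\nonumber
\end{align}
Each $\mathcal P_j$ is a point mass, whose loss is $R_j$ plus a fixed constant that makes it non-negative. The constant affects none of our criteria, and we omit it.

\begin{lemma}\label{lem:hide}
Assume \eqref{ingredients}, and consider an algorithm with at most $N$ local queries.
\begin{enumerate}
\item[(i)] We have $0\le R_j^*+a\mathbf 1\{j\in S\}\le\beta a$ for all $j$, and $\min_\W\Phi\le\beta a$.
\item[(ii)] There is an event $\mathcal A$ of probability at least $1-\beta$, determined by $\bv$ and the random seed of the algorithm, with the following property. On $\mathcal A$, the output equals the output on the null instance, and $R=R^0$ near the output point.
\item[(iii)] If
\begin{equation}\label{conflict}
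\frac1p\sum_{S\in\mathcal S}\max_{j\in S}h_j(\bx)\ge\Big(1-\frac1p\Big)a\qquad\text{for all }\bx,
\end{equation}
then the output satisfies $\E\err(\bw)\ge(1-3\beta)(2-1/p)\,a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The second argument of $\sigma$ in \eqref{hard} shows that $R_j\ge-a\mathbf 1\{j\in S\}$ everywhere. At the point $(\bx_S,\bv)\in\W$, both arguments equal $-a\mathbf 1\{j\in S\}$. Hence every risk is within $\beta a$ of its lower bound at this point.

(ii) Fix the seed and run the algorithm on the null instance. Its queries and its output are at most $N+1$ points $(\bx_t,\by_t)$, which do not depend on $(S,\bv)$. Let $\mathcal A$ be the event that $\|\by_t-\bv\|>r$ for all $t$. Comparing volumes,
\[
\mathbb P(\mathcal A^c)\le(N+1)\Big(\frac{r}{\sqrt{1-s^2}}\Big)^{d-p}=\beta .
\]
On $\mathcal A$, we have $R=R^0$ near each of these points. By induction on the queries, the two runs coincide.

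(iii) On $\mathcal A$, parts (i) and (ii) show that the output $\bw=(\bx,\by)$ satisfies
\[
\err(\bw)\ge\max_{j\in S}\{R_j^0(\bw)-R_j^*\}-\beta a\ge\max_{j\in S}h_j(\bx)+a-2\beta a .
\]
The set $S$ is independent of $\bv$ and the seed, which determine $\mathcal A$ and the null output. Since $\err\ge0$, averaging with \eqref{conflict} gives
\[
\E\err(\bw)\ge(1-\beta)(2-1/p-2\beta)a\ge(1-3\beta)(2-1/p)a .\qedhere
\]
\end{proof}

We next choose smooth ingredients. Let $a=(1-\beta)\rho r^2/2$ and $\tau=\beta a$. In any dimension, set
\[
\psi(\by)=\begin{cases}
a-\dfrac{(1-\beta)\rho}{2\beta}\|\by\|^2,&\|\by\|\le\beta r,\\[2mm]
\dfrac\rho2\,(r-\|\by\|)_+^2,&\|\by\|\ge\beta r,
\end{cases}
\qquad\quad\sigma(t,t')=\tau\ln\big(e^{t/\tau}+e^{t'/\tau}\big).
\]
We use two choices of the functions $h_j$.

\medskip\noindent\emph{(1) The simplex family.} Take $k=1$, so that $p=m$, and take $s^2=\beta$ and $r^2=(1-\beta)\theta_m$. Let
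\[
h_j(\bx)=a\Big(1-\frac1m\Big)-\frac as\Big(x_j-\frac1m\sum_ix_i\Big).
\]
Then $h_j(s\mathbf e_j)=0$ and $h_j(s\mathbf e_i)=a$ for $i\ne j$. The average of the $h_j$ is identically $a(1-1/m)$, so \eqref{conflict} holds.

\medskip\noindent\emph{(2) The antichain family.} Take $k=\lceil m/2\rceil$, so that $p=M$, and take $r^2=\theta_M/(1+2\theta_M)$ and $s^2=2r^2$. These satisfy $r^2=(1-s^2)\theta_M$. Let
\[
h_j(\bx)=a-\sum_{U\in\mathcal S:\ j\in U}\psi(\bx-\bx_U).
\]
The points $\bx_U$ are at mutual distance $2r$. Hence, for each $\bx$, at most one $U$ has $\psi(\bx-\bx_U)>0$. This gives $h_j\ge0$ and $h_j(\bx_S)=a\mathbf 1\{j\notin S\}$. Every $S\in\mathcal S$ other than this $U$ contains some $j\notin U$, and for that $j$ we have $h_j(\bx)=a$. If there is no such $U$, all $h_j(\bx)$ equal $a$. In both cases \eqref{conflict} holds.

\begin{lemma}\label{lem:regular}
For both families, the instances satisfy Assumptions~\ref{as:lip}--\ref{as:smooth} with weak convexity constant $\rho$ and
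\begin{equation}\label{constants}
G=\rho/\sqrt\beta,\qquad C=3G,\qquad L=2\rho/\beta^2 .
\end{equation}
\end{lemma}
\begin{proof}
The pieces of $\psi$ agree, together with their gradients, at radii $\beta r$ and $r$, and $\|\nabla\psi\|\le\rho r$. In the inner ball, $-\nabla^2\psi=\frac{(1-\beta)\rho}{\beta}I$. In the annulus, $-\nabla^2\psi$ has radial eigenvalue $-\rho$ and tangential eigenvalues $\rho(r-\|\by\|)/\|\by\|\in[0,\rho/\beta]$. Thus $\nabla\psi$ is Lipschitz, and almost everywhere
\[
-\rho I\preceq-\nabla^2\psi\preceq(\rho/\beta)I .
\]
The same bounds hold for $\nabla^2h_j$, because $h_j$ is affine in the first family and its wells do not overlap in the second. Since $r\le1$ and $\beta<1/4$, both $\|\nabla h_j\|$ and $\|\nabla\psi\|$ are at most $\rho r/(2\sqrt\beta)$.

Write $R_j=\sigma(f,g)$, as in \eqref{hard}. The functions $h_j(\bx)$ and $\psi(\by-\bv)$ depend on separate variables. Hence $\nabla^2f$ and $\nabla^2g$ lie between $-\rho I$ and $(\rho/\beta)I$, and the gradients of $f$, $g$ and $f-g$ have squared norm at most $\rho^2r^2/(2\beta)$. With $\omega=e^{f/\tau}/(e^{f/\tau}+e^{g/\tau})$, we have
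\begin{align*}
\nabla R_j&=\omega\nabla f+(1-\omega)\nabla g,\\
\nabla^2R_j&=\omega\nabla^2f+(1-\omega)\nabla^2g+\frac{\omega(1-\omega)}{\tau}\nabla(f-g)\nabla(f-g)^\top\quad\text{a.e.}
\end{align*}
The last matrix is positive semidefinite, with norm at most $\rho^2r^2/(8\beta^2a)\le\rho/\beta^2$. So $R_j$ is $G$-Lipschitz, its gradient is Lipschitz, and $-\rho I\preceq\nabla^2R_j\preceq LI$ almost everywhere. This gives Assumptions~\ref{as:weak} and~\ref{as:smooth}. Finally, Lemma~\ref{lem:hide}(i) gives $-\rho/2\le R_j\le\beta a+2G$ on $\W$, so the loss $R_j+\rho/2$ takes values in $[0,3G]$ there.
\end{proof}

\subsubsection{Complexity Analysis}
\begin{theorem}\label{thm:lower}
Let $\beta\in(0,1/5)$, and consider noiseless instances satisfying Assumptions~\ref{as:lip}--\ref{as:smooth} with the constants \eqref{constants}. For every algorithm with at most $N$ local queries, each of the following bounds holds on some such instance:
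\begin{align*}
\text{(a)}\quad&\E|\hat R_1^*-R_1^*|\ge(1-5\beta)\,\frac{\rho\theta_0}4;\\
\text{(b)}\quad&\E\gamma(\bw,\bq)\ge(1-5\beta)\Big(1-\frac1m\Big)\frac{\rho\theta_m}2,&&\text{if }d>m;\\
\text{(c)}\quad&\E\err(\bw)\ge(1-5\beta)\Big(2-\frac1m\Big)\frac{\rho\theta_m}2,&&\text{if }d>m;\\
\text{(d)}\quad&\E\err(\bw)\ge(1-5\beta)\Big(2-\frac1M\Big)\frac{\rho\theta_M}{2(1+2\theta_M)},&&\text{if }d>M.
\end{align*}
\end{theorem}
\begin{proof}
It suffices to prove each bound on average over a random instance. In the simplex family $a=(1-\beta)^2\rho\theta_m/2$, and in the antichain family $a=(1-\beta)\rho\theta_M/(2+4\theta_M)$. Parts (c) and (d) therefore follow from Lemmas~\ref{lem:hide}(iii) and~\ref{lem:regular}.

Part (b) is trivial for $m=1$. For $m\ge2$, use the simplex family and write $S=\{j\}$. On $\mathcal A$, Lemma~\ref{lem:hide}(i) gives
\[
F_j(\bw)\ge R_j^0(\bw)+a-\beta a,\qquad\langle\bq,F(\bw)\rangle\le\langle\bq,R^0(\bw)\rangle+aq_j .
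\]
The null risks of this family are convex, and at the origin they all equal $\sigma_0:=\sigma(a(1-1/m),0)$. Taking $\bu=\mathbf0$ shows that the first term of \eqref{gap} is at least $\langle\bq,R^0(\bw)\rangle-\sigma_0$. Adding the two terms, we obtain on $\mathcal A$
\[
\gamma(\bw,\bq)\ge R^0_j(\bw)-\sigma_0+a(1-q_j-\beta).
\]
The null output $(\bw,\bq)$ and the event $\mathcal A$ do not depend on $j$. By Jensen's inequality, $\frac1m\sum_jR_j^0(\bw)\ge\sigma_0$. Hence
\[
\E\gamma\ge(1-\beta)\Big(1-\frac1m-\beta\Big)a\ge(1-3\beta)\Big(1-\frac1m\Big)a,
\]
which gives (b).

For (a), take $r^2=\theta_0$ and draw $\bv$ uniformly from $\W$. Let all risks equal $-\chi\,\psi(\bw-\bv)$, where $\chi$ is a fair bit. The assumptions hold by the bounds on $\psi$ in Lemma~\ref{lem:regular}, and $R_1^*=-\chi a$. As in Lemma~\ref{lem:hide}(ii), on an event of probability at least $1-\beta$ that is independent of $\chi$, the output equals the output on the zero instance. The expected error is thus at least $(1-\beta)a/2=(1-\beta)^2\rho\theta_0/4$, which completes the proof.
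\end{proof}

For fixed $m$ and $\beta$, a budget $N=e^{o(d)}$ gives $\theta_0\to1$ and $\theta_m\to1$. Since $\beta$ is arbitrary, the constants in Theorem~\ref{thm:poly} and in Theorem~\ref{thm:gap} with $r=1$ are optimal. More precisely, improving any of the positive thresholds by a fixed factor forces $\theta_0$ or $\theta_m$ to stay below a constant less than $1$, and so needs $N=e^{\Omega(d)}$.

Part (b) also describes what happens when convexity is simply removed from the smooth setting of \citet{gu}.

\begin{corollary}\label{cor:smooth}
Let $d>m\ge2$ and $L,\epsilon>0$. Suppose an algorithm with at most $N$ local queries achieves $\E\gamma\le\epsilon$ on all noiseless instances satisfying Assumptions~\ref{as:lip} and~\ref{as:smooth} with $G=C=L$. Then
\[
N+1\ge\frac1{10}\Big(\frac{L}{1600\,\epsilon}\Big)^{(d-m)/2}.
\]
\end{corollary}
\begin{proof}
Take $\beta=1/10$ and $\rho=L/200$ in Theorem~\ref{thm:lower}(b). This gives $\epsilon\ge L\theta_m/1600$, which rearranges to the claim.
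\end{proof}

Thus the polynomial guarantees known for non-convex--linear minimax problems do not extend to MERO, whatever method is used to handle the $R_i^*$.

We now compare the bounds for exponential budgets. Fix $m$, $\rho$ and $\theta\in(0,1)$. For a given criterion, let $E_d(G,C,L)$ be its minimax expected value under Assumptions~\ref{as:lip}--\ref{as:smooth}, over zeroth-order algorithms with $N=\lfloor\theta^{-d/2}\rfloor$ evaluations. Define
\[
\underline E=\sup_{G,C,L}\liminf_{d\to\infty}E_d(G,C,L),\qquad\overline E=\sup_{G,C,L}\limsup_{d\to\infty}E_d(G,C,L).
\]

\begin{corollary}\label{cor:exact}
For the estimation of a minimal risk, $\underline E=\overline E=\theta\rho/4$. For the first-order gap, $\underline E=\overline E=(1-1/m)\theta\rho/2$. For the error,
\[
\max\Big\{2-\frac1m,\ \frac{2-1/M}{1+2\theta}\Big\}\le\frac{\underline E}{\theta\rho/2}\le\frac{\overline E}{\theta\rho/2}\le\min\Big\{\frac{2-1/m}{\theta},\ 2-\frac1M\Big\}.
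\]
In particular, both ratios equal $2-1/m$ for all $\theta$ if $m\le3$. For every $m$, they tend to $2-1/m$ as $\theta\to1$ and to $2-1/M$ as $\theta\to0$.
\end{corollary}
\begin{proof}
For fixed $\beta$ and $p$, we have $\theta_p\to\theta$ as $d\to\infty$. The constants \eqref{constants} do not depend on $d$, so the lower bounds follow from Theorem~\ref{thm:lower} by letting $\beta\to0$.

For the upper bounds, fix $G,C,L$, a number $\epsilon\in(0,\rho]$ and a radius $r\in(\sqrt\theta,1)$. By \eqref{rogers}, the algorithms of Theorems~\ref{thm:poly}, \ref{thm:gap} and~\ref{thm:sperner}(a) use at most $N$ evaluations when $d$ is large. Let $\epsilon\to0$ and $r\to\sqrt\theta$. Finally, $M=m$ for $m\le3$.
\end{proof}

For example, with four groups the constant is $7/4$ for polynomial budgets and tends to $11/6$ as $\theta\to0$.

\subsection{Lower Bounds for Non-smooth MERO}
Finally, we remove convexity from the non-smooth setting and keep only Assumption~\ref{as:lip}. The rate in $N$ changes, but the limiting constant is the same.

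\begin{theorem}\label{thm:lip}
Let $d>M$, $\beta\in(0,1/5)$ and $G>0$. For every algorithm with at most $N$ local queries, there is a noiseless instance satisfying Assumption~\ref{as:lip} with $C=2G$ on which
\[
\E\err(\bw)\ge(1-4\beta)\Big(2-\frac1M\Big)G\sqrt{\frac{\theta_M}{1+2\theta_M/\beta^2}} .
\]
\end{theorem}
\begin{proof}
Take $k=\lceil m/2\rceil$, $r^2=\theta_M/(1+2\theta_M/\beta^2)$ and $s=\sqrt2\,r/\beta$, so that $r^2=(1-s^2)\theta_M$. Let $a=(1-\beta)Gr$ and $\sigma=\max$, and set
\[
\psi(\by)=(1-\beta)G\,(r-\|\by\|)_+,\qquad h_j(\bx)=a-\sum_{U\in\mathcal S:\ j\in U}\psi\big(\beta(\bx-\bx_U)\big).
\]
The wells in $h_j$ have radius $r/\beta$, and their centers are at mutual distance $2r/\beta$. Thus \eqref{ingredients} and \eqref{conflict} hold, exactly as for the antichain family.

Because the wells do not overlap, their sum equals their maximum, so $h_j$ is $\beta G$-Lipschitz. Since $\psi$ is $(1-\beta)G$-Lipschitz, the risks \eqref{hard} are $G$-Lipschitz. They take values in $[-a,a]$, so the losses $R_j+G$ lie in $[0,2G]$. Lemma~\ref{lem:hide}(iii) completes the proof.
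\end{proof}

Fix $m$, $G$ and $C\ge2G$, and let $N=\lfloor\theta^{-d/2}\rfloor$. By Theorems~\ref{thm:sperner}(b) and~\ref{thm:lip}, the upper and lower limits of the minimax error as $d\to\infty$ are both $(2-1/M+o(1))\,G\sqrt\theta$, where $o(1)$ refers to $\theta\to0$.

\section{Conclusions and Future Work}
We have determined how far the guarantees for convex MERO extend to $\rho$-weakly convex risks with bounded Lipschitz losses on the unit ball. A penalized ZO-SMD algorithm reaches error $(2-1/m)\rho/2+\epsilon$ with polynomially many evaluations. For smooth risks, the same dual penalty gives a first-order gap of $(1-1/m)\rho/2+\epsilon$. For fixed $m$, and Lipschitz and smoothness constants large relative to $\rho$, improving either constant requires exponentially many queries in $d$, even with exact derivatives. For large exponential budgets, the optimal constant of the error is set by the size of the largest antichain of subsets of the groups.

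Two questions remain. For $m\ge4$, Corollary~\ref{cor:exact} gives the two ends of the transition from $2-1/m$ to $2-1/M$, but not the curve between them. Also, our smooth lower bounds become sharp only as $G/\rho$ and $L/\rho$ grow. The exact constants for prescribed ratios, in particular for $L=\rho$, are open.

\end{document}
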